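\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Instability of the isotropic EM fixed point for a long noiseless trajectory\\ of an anisotropic particle: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The diffusion coefficients of an anisotropic particle can be fitted to one planar trajectory by the expectation-maximization (EM) algorithm, with the orientation as a latent variable. Takanami \textit{et al.}\ found that the isotropic fixed point of this algorithm is unstable for long noiseless trajectories, however fast the particle rotates, and gave a formula for the unstable eigenvalue. In this study, we give a short proof of this instability in the same time-discretized model. Once each displacement is regarded as a complex number and squared, symmetry diagonalizes the stability matrix, and a single autocorrelation function determines the eigenvalue. The proof includes almost sure convergence and also corrects the formula. The true rotational diffusion coefficient must be replaced by its sum with the positive value assumed at the fixed point, and the earlier expression is the limit in which the assumed value tends to zero. In the opposite limit, again without noise, we derive the $N^{-1/4}$ dependence of the detection threshold on the trajectory length $N$.
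\end{abstract}

\maketitle

\section{Introduction}

Single-particle tracking gives access to the mobility of individual objects in cells and soft materials~\cite{saxton}. Many of these objects are elongated, yet too small for their orientation to be resolved. Their anisotropy must then be inferred from positions alone. Because it is absent from the orientation-averaged mean-squared displacement, other statistics have been developed, including the fourth-order cumulant~\cite{han} and a measure based on the gyration tensor~\cite{roh}. Single trajectories were considered in Ref.~\cite{ribrault}, and turning angles have recently been applied to anisotropic anomalous diffusion~\cite{balcerek}.

Takanami \textit{et al.}~\cite{takanami} instead maximized the likelihood of the trajectory by the expectation-maximization (EM) algorithm~\cite{dempster}. This iteration always has isotropic fixed points, and detection fails if it converges to one of them. The main theoretical result of Ref.~\cite{takanami} concerns the stability of these points for long trajectories without measurement noise.

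We work in the same setting, which is a time discretization of the model of Ref.~\cite{han}. Let $\cD_a,\cD_b>0$ be the true translational diffusion coefficients and $\cD_\theta>0$ the true rotational one. The data are $N$ displacements, observed at intervals $\Delta t$ and generated by
\begin{align}
 \Delta X_j+i\Delta Y_j&=\sqrt{2\Delta t}\,e^{i\phi_j}G_j, \label{model}\\
 G_j&=\sqrt{\cD_a}\,g_j+i\sqrt{\cD_b}\,h_j. \notag
\end{align}
Here $g_j,h_j$ are standard Gaussian variables, the increments $\Delta\phi_j=\phi_{j+1}-\phi_j$ of the true orientation are centered Gaussian variables of variance $2\cD_\theta\Delta t$, and all of these are independent. The initial angle $\phi_1$ is arbitrary. We also allow $\cD_\theta=\infty$, meaning that the $\Delta\phi_j$ are uniform on the circle. We write
\begin{align*}
 \bar\cD=\frac{\cD_a+\cD_b}{2},\qquad \delta=\frac{\cD_a-\cD_b}{\cD_a+\cD_b},
\end{align*}
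and reserve $D_a,D_b,D_\theta$ for the estimates that the algorithm updates.

The derivation in Ref.~\cite{takanami}, the only one known to us, is carried out in Cartesian components. It assembles a $3\times3$ covariance matrix from six quartic angular integrals and several moments of the angle increments. The relevant eigenvalue is then averaged with the help of five fourth moments of the data, and a law of large numbers for dependent terms is invoked without proof.

To avoid these calculations, we use the squared complex displacements
\begin{align}
 W_j=\frac{(\Delta X_j+i\Delta Y_j)^2}{2\Delta t}=e^{2i\phi_j}G_j^2. \label{W}
\end{align}
The data enter the posterior distribution of the angles through one scalar that is linear in the $W_j$. Symmetry then leaves one entry of the stability matrix to be computed, and its limit is a geometric series. The proof, given in Appendix~\ref{app:proof}, uses no result of Ref.~\cite{takanami}. The only probabilistic limit theorem it needs is the strong law of large numbers for independent, identically distributed (i.i.d.)\ variables.

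\section{Results}

\subsection{Stability of the isotropic fixed points}

The EM iteration is recalled in Sec.~\ref{sec:method}. For $0\le D_\theta^*\le\infty$, set $r=e^{-4D_\theta^*\Delta t}$, with the convention $0^0=1$, and define
\begin{align}
 D^*&=\frac1{2N}\sum_{j=1}^N|W_j|, \label{Dstar}\\
 K_N&=\frac1N\sum_{j,k=1}^N r^{|j-k|}\,W_j\overline{W_k},\qquad
 q_N=\frac{K_N}{8(D^*)^2}. \label{qN}
\end{align}
Note that $D^*>0$ with probability one. The limiting eigenvalue will be
\begin{align}
 q=1+\delta^2\left(\frac1{e^{4(\cD_\theta+D_\theta^*)\Delta t}-1}+\frac12\right). \label{q}
\end{align}

\medskip
\noindent\textbf{Theorem.} \textit{For the noiseless model of Eq.~[\ref{model}] and the exact EM iteration, the following statements hold.}

(i) \textit{The fixed points with $D_a=D_b$ are the points $(D^*,D^*,D_\theta^*)$ with $0<D_\theta^*<\infty$. At each of them, the Jacobian matrix has eigenvalues $0$, $1$, and $q_N$, with eigenvectors $(1,1,0)^\top$, $(0,0,1)^\top$, and $(1,-1,0)^\top$, respectively. If $q_N>1$, the point is unstable: it has a neighborhood that is left by every orbit starting there with $D_a\ne D_b$.}

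(ii) \textit{With probability one, as $N\to\infty$, we have $D^*\to\bar\cD$, and $q_N\to q$ for every fixed $D_\theta^*\in(0,\infty]$.}

(iii) \textit{For every $D_\theta^*\in[0,\infty]$, the average over trajectories satisfies $\E K_N/(8\bar\cD^2)=q+\mathcal O(N^{-1})$.}
\medskip

Equation~[\ref{q}] gives $q\ge1+\delta^2/2$ for all values of the two rotational coefficients. Therefore, if $\cD_a\ne\cD_b$, the isotropic fixed point with any given $D_\theta^*$ is almost surely unstable for all sufficiently large $N$. This includes the case $\cD_\theta=\infty$.

\subsection{Comparison with the earlier formula}

In our notation, Eq.~(4) of the arXiv version of Ref.~\cite{takanami} states that the limiting eigenvalue is
\begin{align}
 q_0=1+\delta^2\left(\frac1{e^{4\cD_\theta\Delta t}-1}+\frac12\right). \label{q0}
\end{align}
This is Eq.~[\ref{q}] at $D_\theta^*=0$. The quantity averaged in that work is $K_N/(8\bar\cD^2)$, so part (iii) proves the earlier formula, with its $\mathcal O(N^{-1})$ error, at this endpoint. By part (ii), $q_0$ is also the supremum of the limiting eigenvalues along the line of isotropic fixed points, approached as $D_\theta^*\to0$.

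However, if $D_\theta^*>0$, $\cD_\theta<\infty$, and $\delta\neq0$, then $q<q_0$, and Eq.~[\ref{q0}] does not hold as printed. The weight $r^{|j-k|}$ is present in the finite-$N$ expression in Appendix~C of Ref.~\cite{takanami}, but is omitted when that expression is averaged. The need for a correction can also be seen directly. For fixed $r<1$, the Cauchy--Schwarz inequality gives
\begin{align*}
 q_N\le\frac{1+r}{1-r}\,\frac{\sum_j|W_j|^2}{8N(D^*)^2}.
\end{align*}
The right-hand side does not depend on the true angles, whereas $q_0$ diverges as $\cD_\theta\to0$.

The correction leaves the conclusion of instability intact. The two formulas also agree for $\cD_\theta\to\infty$, which is the regime in which Eq.~[\ref{q0}] was tested by simulation~\cite{takanami}.

\subsection{Application to the detection threshold}

For finite trajectories and infinitely fast assumed rotation, Ref.~\cite{takanami} measured the success of detection by the probability that $q_N>1$. Simulations indicated that the anisotropy required for a success rate of $75\%$ decreases as $N^{-1/4}$. In the absence of noise, Eq.~[\ref{qN}] gives both this exponent and the constant.

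\medskip
\noindent\textbf{Proposition.} \textit{In the model of Eq.~[\ref{model}], let $D_\theta^*=\infty$, and let the true coefficients depend on $N$ so that $N^{1/4}\delta\to\gamma\in\mathbb R$. Then}
\begin{align}
 \Pr(q_N>1)\to\Phi(\gamma^2/2), \label{power}
\end{align}
\textit{where $\Phi$ is the standard normal distribution function.}
\medskip

Thus, the limiting success rate is $75\%$ at $|\delta|\approx1.16\,N^{-1/4}$, and an isotropic particle gives $q_N>1$ with limiting probability $1/2$. The proposition is proved in Appendix~\ref{app:power} and is not needed for the theorem.

\section{Discussion}

The simplification comes from applying rotational symmetry before any average is evaluated. It also explains the terms of Eq.~[\ref{q}]. The diagonal of $K_N$ contributes $1+\delta^2/2$. This part depends only on the step lengths and is therefore unaffected by rotation. Each off-diagonal term contributes the product of two orientational correlations, one assumed by the algorithm and one present in the data. For this reason, the two rotational coefficients add.

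Several ingredients come from earlier work. The instability result, the symmetry under a quarter turn, and the eigenvectors and Cartesian form of the eigenvalue in part (i) are due to Takanami \textit{et al.}~\cite{takanami}. The relation between the EM Jacobian and a posterior covariance goes back to Ref.~\cite{dempster}. Doubling angles is the standard treatment of axial data~\cite{mardia}, and angular Fourier modes have been used for this diffusion model in Refs.~\cite{han,roh,mayer}. In particular, Appendix~A of Ref.~\cite{roh} contains a continuous-time relative of our Eq.~[\ref{corr}]. At $r=0$, $q_N$ is a multiple of Greenwood's statistic~\cite{greenwood}, whose asymptotic normality is classical. The rate $N^{-1/4}$ is also known from tests for Markov switching~\cite{carrasco}. Our contribution is the reduction of the stability calculation to one autocorrelation function, together with the proof of convergence and the corrected limit.

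Like the analytical result of Ref.~\cite{takanami}, the theorem is local and assumes exact positions. It does not assert that the iteration converges to the true coefficients. It also does not cover measurement noise, which was studied numerically in that work.

\section{Method}\label{sec:method}

\subsection{Overview of the EM iteration}

The algorithm introduces latent angles $\theta_j$, specified by $\theta_1$ on the circle and real increments $\Delta\theta_j=\theta_{j+1}-\theta_j$, $j=1,\dots,N$. Under their prior distribution, $\theta_1$ is uniform, the increments are centered Gaussian variables of variance $2D_\theta\Delta t$, and all are independent. The displacements along the two latent axes are
\begin{align*}
 U_j&=\cos\theta_j\,\Delta X_j+\sin\theta_j\,\Delta Y_j,\\
 V_j&=\sin\theta_j\,\Delta X_j-\cos\theta_j\,\Delta Y_j.
\end{align*}
Given the estimates $D_a,D_b,D_\theta\in(0,\infty)$, the posterior distribution is proportional to the prior multiplied by
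\begin{align}
 \exp\left(-\frac{\sum_jU_j^2}{4D_a\Delta t}-\frac{\sum_jV_j^2}{4D_b\Delta t}\right). \label{post}
\end{align}
With $\av{\cdots}$ denoting the posterior average, one iteration is
\begin{align}
 (D_a',D_b',D_\theta')=\frac1{2N\Delta t}\sum_{j=1}^N
 \bigl(\av{U_j^2},\av{V_j^2},\av{\Delta\theta_j^2}\bigr). \label{EM}
\end{align}
This is the noiseless iteration analyzed in Ref.~\cite{takanami}, with $N$ counting displacements throughout. We write $\av{\cdots}_0$ for the prior average at fixed data and $\E$ for the average over the data.

\clearpage
\onecolumngrid
\appendix

\section{Analysis of the isotropic fixed points}\label{app:proof}

\subsection{Calculation of the stability matrix: Proof of (i)}

Use the coordinates $s=D_a+D_b$, $d=D_a-D_b$, and $D_\theta$, and set
\begin{align*}
 A=\sum_{j=1}^N W_je^{-2i\theta_j},\qquad S=\re A.
\end{align*}
Taking the modulus and the real part of $(U_j-iV_j)^2=2\Delta t\,W_je^{-2i\theta_j}$, we obtain
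\begin{align*}
 \sum_jU_j^2=(2ND^*+S)\Delta t,\qquad \sum_jV_j^2=(2ND^*-S)\Delta t.
\end{align*}
Equations~[\ref{post}] and [\ref{EM}] therefore give
\begin{align}
 s'=2D^*,\qquad d'=\frac{\av{S}}{N},\qquad
 \av{\cdots}=\frac{\av{\cdots\,e^{\beta S}}_0}{\av{e^{\beta S}}_0},\qquad
 \beta=\frac1{4D_b}-\frac1{4D_a}=\frac{d}{s^2-d^2}. \label{reduced}
\end{align}
The EM map is smooth, because $S$ is bounded and the prior increments are Gaussian.

Adding a constant $\alpha$ to all the angles preserves the prior and the increments, and multiplies $A$ by $e^{-2i\alpha}$. The choice $\alpha=\pi/2$ reverses the sign of $S$. Hence $d'$ is odd in $d$, whereas $s'$ and $D_\theta'$ are even in $d$. At $d=0$ the posterior equals the prior, so that
\begin{align*}
 (s,0,D_\theta)\mapsto(2D^*,0,D_\theta).
\end{align*}
This identifies the isotropic fixed points. Together with the parity in $d$, it shows that the Jacobian matrix at these points is $\operatorname{diag}(0,\partial d'/\partial d,1)$.

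The choice $\alpha=\pi/4$ turns $\re A$ into $\im A$, so $\av{S^2}_0=\frac12\av{|A|^2}_0$. Moreover, $\av{S}_0=0$, and $\partial\beta/\partial d=1/(2D^*)^2$ at a fixed point. Differentiation of Eq.~[\ref{reduced}] thus yields
\begin{align}
 \frac{\partial d'}{\partial d}=\frac{\av{S^2}_0}{4N(D^*)^2}
 =\frac1{8N(D^*)^2}\sum_{j,k}W_j\overline{W_k}\,\av{e^{-2i(\theta_j-\theta_k)}}_0=q_N. \label{slope}
\end{align}
In the last step, the average equals $r^{|j-k|}$ because $\theta_j-\theta_k$ is a centered Gaussian variable of variance $2D_\theta^*\Delta t\,|j-k|$.

Finally, suppose that $q_N>1$ and choose $\lambda\in(1,q_N)$. Since $d'=0$ whenever $d=0$, the mean value theorem gives $|d'|\ge\lambda|d|$ in a small box around the fixed point. An orbit starting there with $d\ne0$ must leave the box. This proves (i).

\subsection{The long trajectory limit: Proof of (ii) and (iii)}

The Gaussian moments $\E g_j^2=1$ and $\E g_j^4=3$ give
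\begin{align*}
 \E G_j^2=\cD_a-\cD_b=2\bar\cD\delta,\qquad
 \E|G_j|^2=2\bar\cD,\qquad
 \E|G_j|^4=3\cD_a^2+2\cD_a\cD_b+3\cD_b^2=4\bar\cD^2(2+\delta^2).
\end{align*}
By Eq.~[\ref{W}], for $m\ge0$,
\begin{align}
 W_{j+m}\overline{W_j}=e^{2i(\Delta\phi_j+\dots+\Delta\phi_{j+m-1})}\;G_{j+m}^2\;\overline{G_j^2}. \label{product}
\end{align}
This equals $|G_j|^4$ for $m=0$, and its three factors are independent for $m\ge1$. With $\rho=e^{-4\cD_\theta\Delta t}<1$, it follows that for all $m\in\mathbb Z$,
\begin{align}
 c(m):=\E\bigl[W_{j+|m|}\overline{W_j}\bigr]=8\bar\cD^2\left(\mathbf 1_{m=0}+\frac{\delta^2}2\rho^{|m|}\right). \label{corr}
\end{align}
Summing the geometric series, we obtain
\begin{align}
 \sum_{m\in\mathbb Z}r^{|m|}c(m)=8\bar\cD^2\left(1+\frac{\delta^2}2+\delta^2\frac{r\rho}{1-r\rho}\right)=8\bar\cD^2q. \label{series}
\end{align}
Grouping the terms of $K_N$ by their lag gives the empirical version of the same series,
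\begin{align}
 K_N=\sum_{m\in\mathbb Z}r^{|m|}c_N(m),\qquad
 c_N(m)=\frac1N\sum_{j=1}^{N-|m|}\re\bigl(W_{j+|m|}\overline{W_j}\bigr), \label{empirical}
\end{align}
where empty sums are zero. We have $|\E c_N(m)-c(m)|\le|m|\,c(m)/N$ and $\sum_m|m|\,c(m)<\infty$. This proves (iii) for every $r\in[0,1]$.

For fixed $m\ge0$, the product in Eq.~[\ref{product}] is a fixed integrable function of the i.i.d.\ pairs $(G_l,\Delta\phi_l)$ with $j\le l\le j+m$. These products are therefore i.i.d.\ as $j$ runs through a residue class modulo $m+1$. The strong law, applied to each class, shows that with probability one $c_N(m)\to c(m)$ for all $m$. It also gives $D^*\to\bar\cD$, since $|W_j|=|G_j|^2$.

Fix a trajectory for which these limits hold. By the Cauchy--Schwarz inequality, $|c_N(m)|\le c_N(0)$, and $c_N(0)$ is bounded because it converges. For every $r<1$, dominated convergence in Eq.~[\ref{empirical}] now gives $K_N\to8\bar\cD^2q$, by Eq.~[\ref{series}]. Hence $q_N\to q$, which proves (ii). \hfill$\square$

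\section{Calculation of the detection probability}\label{app:power}

To prove the proposition, let $r=0$ and consider the i.i.d.\ variables
\begin{align*}
 R_j=\frac{|W_j|}{2\bar\cD}=\frac{1+\delta}2\,g_j^2+\frac{1-\delta}2\,h_j^2,\qquad
 \E R_j=1,\qquad \E R_j^2=2+\delta^2.
\end{align*}
With $M_p=N^{-1}\sum_jR_j^p$, Eq.~[\ref{qN}] reads $q_N=M_2/(2M_1^2)$. Thus, $q_N>1$ exactly when the quantity
\begin{align}
 \sqrt N\left(\frac{M_2}2-M_1^2\right)=\frac1{\sqrt N}\sum_{j=1}^Nf(R_j)-\sqrt N\,(M_1-1)^2,
 \qquad f(x)=\frac{x^2}2-2x+1, \label{split}
\end{align}
is positive. The subtracted term is nonnegative and has mean $(1+\delta^2)/\sqrt N$, so it tends to zero in probability. The first term on the right has mean $\sqrt N\delta^2/2\to\gamma^2/2$.

Every moment of $f(R_j)$ is a polynomial in $\delta$ and hence converges to its value at $\delta=0$. At that value, $R_j$ is exponentially distributed with $\E R_j^p=p!$, and
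\begin{align*}
 \E f(R_j)^2=\E\left(\tfrac14R_j^4-2R_j^3+5R_j^2-4R_j+1\right)=6-12+10-4+1=1.
\end{align*}
The variance of $f(R_j)$ therefore tends to $1$, while its fourth moment stays bounded. By Lyapunov's central limit theorem for triangular arrays, the quantity in Eq.~[\ref{split}] converges in distribution to a Gaussian variable of mean $\gamma^2/2$ and variance $1$. This gives Eq.~[\ref{power}]. \hfill$\square$

\end{document}
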